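# Simultaneous Admissibility Under Density Power Divergence Losses: Known Versus Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of a $N_d(\theta,\sigma^2I_d)$ observation, the loss being the Density Power Divergence (DPD) of index $\alpha\ge0$ between the true and the plug-in normal densities. For $d\ge3$, a single shrinkage estimator is known to improve on the usual estimator for every $\alpha$. We decide whether such an estimator can also be admissible for every $\alpha$. When $\sigma$ is known, an estimator that is admissible for two values of $\alpha$ must be affine. Hence, for $d\ge3$, no minimax estimator is admissible for two values of $\alpha$. When $\sigma$ is unknown and an independent $\sigma^2\chi^2_n$ variable is observed, the answer is reversed. For all $d\ge3$ and $n\ge1$ we give one closed-form estimator that dominates the usual estimator and is admissible for every $\alpha\ge0$. It is minimax under the scale-invariant form of each loss. Admissibility always refers to the class of all estimators of the mean.

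**Key words:** admissibility; minimaxity; Stein phenomenon; density power divergence; reflected normal loss; complete class; Marchenko–Pastur law.

**AMS 2020 Mathematics Subject Classification:** Primary 62C15; secondary 62C07, 62C10, 62C20.

## 1. Introduction

Let
$$X\sim N_d(\theta,v_xI_d),\qquad Y\sim N_d(\theta,v_yI_d)\tag{1}$$
be independent. Write $\sigma^2=v_x$, fix the ratio $r=v_x/v_y$, and let $q_\theta$ be the density of $Y$. An estimate $a$ of $\theta$ is judged by the Density Power Divergence of Basu *et al.* (1998),
$$D_\alpha(q_\theta,q_a)=\int\Big(q_a^{1+\alpha}-\frac{1+\alpha}{\alpha}\,q_a^\alpha q_\theta+\frac1\alpha\,q_\theta^{1+\alpha}\Big)dy,\qquad\alpha>0,\tag{2}$$
or by its limit $D_0$, the Kullback–Leibler divergence. In the *known variance* problem we observe $X$. In the *unknown variance* problem we also observe $S\sim\sigma^2\chi^2_n$, independent of $X$.

Ommane and Ouassou (2019) treat (2) as a family of losses. In both problems they obtain estimators of the type of Baranchik (1970) that dominate $X$ for $d\ge3$, under conditions that do not involve $\alpha$. Closely related results are due to Ghosh *et al.* (2008) and Ghosh and Mergel (2009) for power divergences, and to Kubokawa *et al.* (2015) for the $L_2$ distance. So one can benefit from the Stein effect without choosing $\alpha$.

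These results do not say whether the improved estimators can be improved further. Admissible minimax estimators are available for $\alpha=0$, where the loss is quadratic: see Strawderman (1971) and Brown (1971) for known variance, and Maruyama and Strawderman (2021, 2023) for unknown variance. Since Brown (1979), decision-theoretic properties have been expected to depend little on the loss; see the discussion in Maruyama and Ohnishi (2016). It is therefore natural to ask for one estimator that dominates $X$ and is admissible for every $\alpha$. We settle this question in both problems.

1. **Known variance (Theorem 2).** In every dimension, an estimator that is admissible for two different values of $\alpha$ is affine. No smoothness, symmetry or growth condition is imposed on the estimator. For $d\ge3$, an admissible improvement on $X$ for one value of $\alpha$ is therefore inadmissible for every other value.
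2. **Unknown variance (Theorem 3).** For all $d\ge3$ and $n\ge1$, the explicit estimator (13) dominates $X$ and is admissible for all $\alpha\ge0$ and all $r>0$.

The nearest earlier results that we know of concern a fixed prior. Rukhin (1978) describes the priors whose generalized Bayes estimator is the same for all even losses. Barnes *et al.* (2023) determine the priors that give a linear Bayes estimator under $L^p$ losses, $1\le p\le2$. In our question the prior may change with the loss, and Theorem 3 makes essential use of this freedom.

**Remark 1.** We compare estimators of $\theta$, that is, plug-in densities. We make no claim about admissibility among all predictive densities, or about a fully unknown covariance matrix. Theorem 2 concerns exact admissibility and does not measure the size of the possible improvement.

Sections 2 and 3 contain a complete class theorem and the list of admissible affine estimators. Sections 4 and 5 prove the two main results. Auxiliary proofs are in the Appendix.

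## 2. Preliminary results

Put
$$\ell_t(u)=\frac2t\big(1-e^{-t\|u\|^2/2}\big)\quad(t>0),\qquad\ell_0(u)=\|u\|^2 .$$
For $t>0$ this is the reflected normal loss of Spiring (1993).

**Lemma 1.** *For $\alpha\ge0$ and $t=\alpha r/(1+\alpha)$,*
$$D_\alpha(q_\theta,q_a)=\frac r2\big((2\pi v_y)^\alpha(1+\alpha)\big)^{-d/2}\,\ell_t\Big(\frac{a-\theta}\sigma\Big).$$

**Proof.** Insert into (2) the Gaussian integral
$$\int q_a^\alpha q_\theta\,dy=\big((2\pi v_y)^\alpha(1+\alpha)\big)^{-d/2}\exp\Big(-\frac{\alpha\|a-\theta\|^2}{2(1+\alpha)v_y}\Big).$$
The case $\alpha=0$ follows by taking the limit. ∎

The positive factor in front of $\ell_t$ affects neither dominance nor admissibility, and different values of $\alpha$ give different values of $t$. From now on the loss is $\ell_t((a-\theta)/\sigma)$, with any $t\ge0$, and minimaxity refers to this loss. Estimators may be randomized, and two estimators that agree almost everywhere are identified. The letter $C$ denotes constants that may change from line to line.

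We always write $s=t/(1+t)\in[0,1)$. Completing the square gives
$$\|x-\theta\|^2+t\|x+g-\theta\|^2=(1+t)\|x+sg-\theta\|^2+s\|g\|^2.\tag{3}$$
For $t>0$, lowering the risk of $\delta$ is the same as raising its *gain*
$$G(\theta,\delta)=E\exp\big(-t\|\delta-\theta\|^2/2\sigma^2\big),$$
which is continuous in $\theta$.

**Lemma 2.** *Fix $\eta=\sigma^{-2}$ and $\lambda\in(0,1]$. Let $\theta\sim N_d\big(0,\frac{1-\lambda}{\lambda\eta}I_d\big)$ and $\gamma=1+t(1-\lambda)$. The posterior expected loss of an action $a$ is*
$$\frac2t\big(1-\gamma^{-d/2}\big)+(1-s)\gamma^{-d/2}\,\ell_s\Big(\sqrt{\frac{\eta}{1-s\lambda}}\,\big(a-(1-\lambda)x\big)\Big),\tag{4}$$
*where the first term is $d(1-\lambda)$ if $t=0$. Moreover, $X$ is minimax in both problems.*

**Proof.** The posterior is $N_d((1-\lambda)x,(1-\lambda)\eta^{-1}I_d)$. So (4) is a Gaussian integral, together with $t/\gamma=s/(1-s\lambda)$. The first term of (4) is the Bayes risk, and it tends to the constant risk of $X$ as $\lambda\to0$. ∎

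### 2.1. A complete class theorem when the variance is known

Until the end of Section 4, take $\sigma=1$. Let $\mathcal L$ be the set of Laplace transforms
$$L(z)=\int e^{z\cdot\theta}\mu(d\theta)$$
of nonzero positive measures $\mu$ that are finite on all of $\mathbb R^d$. Such an $L$ is entire on $\mathbb C^d$ and satisfies $|L(z)|\le L(\operatorname{Re}z)$. On $\mathbb R^d$, the function $K=\log L$ is convex and real analytic.

**Theorem 1.** *Let the variance be known, let $t\ge0$, and let $\delta$ be admissible under $\ell_t$. Then $\delta$ is nonrandomized, it is a.e. the gradient of a convex function, and no other estimator has the same risk function. There is $L\in\mathcal L$ such that*
$$\delta(x)=\nabla K\big(x+t\delta(x)\big)\quad\text{for a.e. }x.\tag{5}$$
*If $t>0$, then $L$ can be chosen so that, for some $x_0$,*
$$K(z)\le C+\|z-x_0\|^2/2t,\qquad z\in\mathbb R^d,\tag{6}$$
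*and every inadmissible estimator is dominated by an admissible one.*

**Proof.** See the Appendix. The case $t=0$ is due to Brown (1971). ∎

Thus, although $\ell_t$ is not convex for $t>0$, excluding randomized competitors would not change the notion of admissibility.

## 3. Admissibility of affine estimators

**Proposition 1.** *Let the variance be known and let $t\ge0$. The estimator $AX+b$ is admissible under $\ell_t$ if and only if*
$$A=A^{\top},\qquad0\le A\le I_d,\qquad\dim\ker(I_d-A)\le2,\qquad b\perp\ker(I_d-A).\tag{7}$$

**Proof.** See the Appendix. ∎

For $t=0$ and $b=0$ this is the theorem of Cohen (1966). The proposition includes the admissibility of $X$ for $d=2$, which is postponed in Remark 4 of Ommane and Ouassou (2019) and belongs to the type of problem studied by Brown and Fox (1974).

## 4. Admissibility under two losses when the variance is known

**Theorem 2.** *Let the variance be known, let $d\ge1$, and let $0\le t_0<t_1$. For an estimator $\delta$, the following are equivalent:*

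1. *$\delta$ is admissible under both $\ell_{t_0}$ and $\ell_{t_1}$;*
2. *$\delta(x)=Ax+b$ a.e., with $A$ and $b$ as in (7);*
3. *$\delta$ is admissible under $\ell_t$ for every $t\ge0$.*

Two representations of the form (5) give a functional equation between two Laplace transforms. We study it through their complex zeros. For complex vectors, $z\cdot w=\sum z_iw_i$, without conjugation.

**Proposition 2.** *Let $L_0,L_1\in\mathcal L$, $K_i=\log L_i$, $F_i=\nabla L_i/L_i$ and $\tau>0$. Suppose that*
$$F_1\big(x+\tau F_0(x)\big)=F_0(x),\qquad x\in\mathbb R^d,\tag{8}$$
*and that $F_0$ is not affine. Then for every $N>0$ there are a unit vector $u\in\mathbb R^d$ and a constant $C$ such that*
$$K_0(x)\ge N\|x\|^2-C\quad\text{whenever }u\cdot x\ge\|x\|/2.\tag{9}$$

**Proof.** *Step 1: integration and continuation.* The map $T(x)=x+\tau F_0(x)$ is the gradient of a function with Hessian at least $I_d$. So it is a diffeomorphism of $\mathbb R^d$ with Lipschitz inverse. By (8), $T^{-1}(y)=y-\tau F_1(y)$. In particular, $F_1$ is Lipschitz on $\mathbb R^d$.

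By (8) again, $K_1(T(x))-K_0(x)-\tau\|F_0(x)\|^2/2$ has zero gradient. After multiplying $L_1$ by a constant, it is zero. The function $x\mapsto K_0(x)+\|y-x\|^2/2\tau$ is minimized at $T^{-1}(y)$, so
$$K_1(y)=\min_x\big\{K_0(x)+\|y-x\|^2/2\tau\big\}\le K_0(0)+\|y\|^2/2\tau.\tag{10}$$
The set $\{L_i\ne0\}\subset\mathbb C^d$ is connected and contains $\mathbb R^d$. Analytic continuation therefore gives
$$L_1\big(z+\tau F_0(z)\big)=L_0(z)\,e^{\tau F_0(z)\cdot F_0(z)/2}\qquad\text{if }L_0(z)\ne0,\tag{11}$$
$$L_1(z)=L_0\big(z-\tau F_1(z)\big)\,e^{\tau F_1(z)\cdot F_1(z)/2}\qquad\text{if }L_1(z)\ne0.\tag{12}$$

*Step 2: $L_0$ has a complex zero.* Otherwise $K_0$ extends to an entire function, and (12) provides a holomorphic logarithm of $L_1$ on $\{L_1\ne0\}$. Suppose $L_1(z_1)=0$. Then $\zeta\mapsto L_1(\zeta z_1)$ has an isolated zero at $\zeta=1$ and a holomorphic logarithm on a punctured disc around it. This contradicts the argument principle.

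Hence $K_1$ is entire too. By (10), $\operatorname{Re}K_1(z)\le C+\|z\|^2/2\tau$. The Borel–Carathéodory inequality, applied on lines through the origin, shows that $K_1$ is a polynomial of degree at most two. Then $T^{-1}$, $T$ and $F_0$ are affine, contrary to the assumption.

*Step 3: a zero with an almost real normal.* Fix $\epsilon\in(0,1)$. The coercive function
$$f(z)=\|\operatorname{Im}z\|+\epsilon\sqrt{1+\|\operatorname{Re}z\|^2}$$
attains its minimum over $\{L_0=0\}$ at a point $z_0$. Since $L_0>0$ on $\mathbb R^d$, we have $\operatorname{Im}z_0\ne0$. So $f$ is differentiable at $z_0$, with differential
$$h\mapsto\operatorname{Im}(\nu\cdot h),\qquad\nu=u+iv,\quad u,v\in\mathbb R^d,\quad\|u\|=1,\quad\|v\|<\epsilon .$$

Let $P$, of degree $k\ge1$, be the lowest homogeneous term in the Taylor series of $L_0$ at $z_0$. As $\rho\downarrow0$, $\rho^{-k}L_0(z_0+\rho h)\to P(h)$ locally uniformly. On a compact subset of the half-space $\operatorname{Im}(\nu\cdot h)<0$, we have $f(z_0+\rho h)<f(z_0)$ for small $\rho$, and so $L_0(z_0+\rho h)\ne0$. By Hurwitz's theorem, $P$ has no zero in this half-space.

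By homogeneity, $P$ has no zero with $\nu\cdot h\ne0$. Its restriction to the complex affine hyperplane $\nu\cdot h=1$ is then a polynomial without zeros, hence a constant. Therefore
$$P(h)=c_0(\nu\cdot h)^k,\qquad c_0\ne0 .$$

*Step 4: growth.* Choose $h$ with $\nu\cdot h=\tau k$, and put $z=z_0+h/\lambda$ with $\lambda$ real. As $|\lambda|\to\infty$,
$$L_0(z)=c_0(\tau k/\lambda)^k\big(1+O(1/|\lambda|)\big),\qquad\tau F_0(z)=\lambda\nu+O(1).$$
The logarithm of the modulus of the right side of (11) is thus
$$\frac{\lambda^2(1-\|v\|^2)}{2\tau}+O(|\lambda|).$$
For the left side it is at most $K_1(\lambda u+O(1))$. This equals $K_1(\lambda u)+O(|\lambda|)$, because $F_1$ is Lipschitz. Since $\|v\|<\epsilon$, we obtain
$$K_1(\lambda u)\ge\frac{(1-\epsilon^2)\lambda^2}{2\tau}-C\qquad\text{for all real }\lambda .$$
Now use (10) with $y=\lambda u$ and $\lambda=u\cdot x/\epsilon^2$:
$$K_0(x)\ge K_1(\lambda u)-\frac{\|\lambda u-x\|^2}{2\tau}\ge\frac1{2\tau}\Big(\frac{(u\cdot x)^2}{\epsilon^2}-\|x\|^2\Big)-C .$$
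For small $\epsilon$, this gives (9). ∎

**Proof of Theorem 2.** By Proposition 1, it suffices to show that (1) forces $\delta$ to be affine. Theorem 1 gives $L_0,L_1\in\mathcal L$ such that
$$\delta(x)=F_0\big(x+t_0\delta(x)\big)=F_1\big(x+t_1\delta(x)\big)\quad\text{a.e.}$$
Let $\tau=t_1-t_0$, and let $E$ be the set of points at which (8) holds. For a.e. $x$, the point $z=x+t_0\delta(x)$ lies in $E$, and $x=z-t_0F_0(z)$. A smooth map sends null sets to null sets, so $E$ has positive measure. Both sides of (8) are real analytic, hence $E=\mathbb R^d$.

If $F_0$ is affine, the affine map $z\mapsto z-t_0F_0(z)$ has an image of full measure. It is then invertible, and $\delta$ is affine.

Suppose that $F_0$ is not affine. If $t_0>0$, then (9) with $N>1/(2t_0)$ contradicts (6).

It remains to treat $t_0=0$. Write $\delta(x)=x+\nabla\log m(x)$, where $m(x)=L_0(x)e^{-\|x\|^2/2}$. By (9) with $N=3/2$, we have $m(x)\ge e^{\|x\|^2-C}$ on a cone $\{u\cdot x\ge\|x\|/2\}$. Take a nonzero function $\chi$ with values in $[0,1]$ that is supported in this cone, homogeneous of degree zero, and smooth away from the origin. Put
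$$g(x)=-\epsilon\,\chi(x)\,x/m(x).$$
Then $g$ is bounded and locally Lipschitz, with $\|\nabla g\|\le C(1+\|\nabla\log m\|)$. Also $\operatorname{div}(mg)=-\epsilon d\chi$, since $x\cdot\nabla\chi=0$.

At every $\theta$ where $\delta$ has finite risk, Stein's (1981) identity applies and gives
$$E\|\delta+g-\theta\|^2-E\|\delta-\theta\|^2=E\Big[\|g\|^2+\frac{2\operatorname{div}(mg)}m\Big]=E\Big[\frac{\epsilon\chi}m\Big(\frac{\epsilon\chi\|X\|^2}m-2d\Big)\Big].$$
The function $\chi\|x\|^2/m$ is bounded, so one small $\epsilon>0$ makes this negative at all such $\theta$. An admissible estimator has finite risk somewhere. Hence $\delta+g$ dominates $\delta$, a contradiction. ∎

**Corollary 1.** *Let the variance be known and let $d\ge3$. For each $t\ge0$ there is an estimator that is admissible and minimax under $\ell_t$. Every such estimator is inadmissible under $\ell_{t'}$ for all $t'\ne t$.*

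**Proof.** Existence follows from Lemma 2 and Theorem 1 for $t>0$, and is classical for $t=0$. For $d\ge3$, a matrix satisfying (7) has an eigenvalue smaller than one. As $\theta\to\infty$ along a corresponding eigenvector, the risk of $AX+b$ tends to $\sup\ell_t$, which exceeds the risk of $X$. So no estimator in Theorem 2(2) is minimax. ∎

**Corollary 2.** *Let the variance be known, and let $\delta$ be the posterior mean under a prior, proper or not, whose marginal density is at most $Ce^{C\|x\|^2}$. If $\delta$ is not affine, it is inadmissible under $\ell_t$ for every $t>0$.*

**Proof.** Here $\delta=F_0$ for some $L_0\in\mathcal L$ with $K_0(x)\le C(1+\|x\|^2)$. Admissibility under $\ell_t$ would give (8) with $\tau=t$. This would imply (9) for every $N$, which is impossible. ∎

**Example 1.** For $d\ge3$, Corollary 2 applies to the posterior means under Stein's prior $\|\theta\|^{2-d}$ and under the proper priors of Strawderman (1971). These estimators are admissible for $\alpha=0$ and inadmissible for every $\alpha>0$.

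## 5. An admissible minimax estimator for all the losses when the variance is unknown

Let $d\ge3$ and $n\ge1$. Choose $c$ with
$$\frac{d-2}{n+2}<c\le\frac{2(d-2)}{n+2},\qquad\text{and put}\qquad p=\frac c{1+c},\quad\beta=\frac{1-\sqrt p}{1+\sqrt p}.$$
Define
$$\delta^*(X,S)=\Big(1-\Phi_0\Big(\frac S{\|X\|^2}\Big)\Big)X,\qquad\Phi_0(z)=\frac{\sqrt{(z+\beta)^2+4\beta cz}-z-\beta}2.\tag{13}$$

**Theorem 3.** *In the unknown variance problem, with $d\ge3$, $n\ge1$ and $c$ as above, the estimator $\delta^*$ dominates $X$, is minimax, and is admissible among all estimators of $\theta$, under $\ell_t((a-\theta)/\sigma)$ for every $t\ge0$.*

**Example 2.** If $3(d-2)<n+2\le6(d-2)$, one may take $c=1/3$. Then
$$\Phi_0(z)=\tfrac16\Big(\sqrt{(z+1)(9z+1)}-3z-1\Big).$$

The proof has three parts: dominance, the construction of a prior for each $t$, and admissibility. Put $\varepsilon=(1+\sqrt p)^{-2}$, so that $\beta=\varepsilon(1-p)$ and $\beta c=\varepsilon p<1$. For $s\in[0,1)$, let
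$$h_0(\varphi)=\frac{\varphi(\beta+\varphi)}{\beta c-\varphi}=\frac{\varepsilon\varphi}{\varepsilon p-\varphi}-\varphi,\qquad h_s(\varphi)=\frac{h_0(\varphi)+s\varphi^2}{(1-s\varphi)^2}.\tag{14}$$
Each $h_s$ is an increasing diffeomorphism of $(0,\varepsilon p)$ onto $(0,\infty)$, with
$$h_s'(\varphi)=\frac{(1-s\varphi)h_0'(\varphi)+2s\big(h_0(\varphi)+\varphi\big)}{(1-s\varphi)^3}.\tag{15}$$
Let $\Phi_s$ be its inverse. For $s=0$ this agrees with (13). By (14), $\Phi_0(z)/z$ is decreasing and smaller than $c$, so
$$0<\Phi_0'(z)\le\Phi_0(z)/z<c.\tag{16}$$

### 5.1. The Stein effect

By (16), $\delta^*$ is of Baranchik type. Dominance results for this class appear in Ghosh and Mergel (2009) and in Theorem 9 of Ommane and Ouassou (2019). We give a short direct proof.

**Proposition 3.** *For every $t\ge0$, the risk of $\delta^*$ is everywhere at most that of $X$.*

**Proof.** Let $t>0$. Put $z=S/\|x\|^2$ and $\varphi=\Phi_0(z)$. The map
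$$(x,z)\mapsto(w,\tilde z)=\big((1-s\varphi)x,\ h_s(\varphi)\big)$$
is a diffeomorphism of $(\mathbb R^d\setminus\{0\})\times(0,\infty)$, and $S+s\varphi^2\|x\|^2=\tilde z\|w\|^2$. By (3), the gain of $\delta^*$ is
$$C_\sigma\iint\exp\Big(-\frac{(1+t)\|w-\theta\|^2+\tilde z\|w\|^2}{2\sigma^2}\Big)\|x\|^nz^{n/2-1}\,dx\,dz .$$
The gain of $X$ is the same expression with the measure $\|w\|^n\tilde z^{n/2-1}dw\,d\tilde z$. By (15), the density of the second measure with respect to the first is
$$J=(1-s\varphi)^{d-1}\Big(1+\frac{s\varphi^2}z\Big)^{n/2-1}\big[1-s\varphi+2s(z+\varphi)\Phi_0'(z)\big].$$
By (16), the bracket is at most
$$1+s\varphi+\frac{2s\varphi^2}z\le(1-s\varphi)^{-1}\Big(1+\frac{s\varphi^2}z\Big)^2 .$$
Hence
$$J\le(1-s\varphi)^{d-2}(1+cs\varphi)^{n/2+1}\le\exp\Big(s\varphi\Big[\frac{c(n+2)}2-(d-2)\Big]\Big)\le1 .$$
This proves the claim for $t>0$. The case $t=0$ follows by monotone convergence, since $\ell_t\uparrow\ell_0$ as $t\downarrow0$. ∎

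### 5.2. A prior for each loss

**Lemma 3.** *For each $s\in[0,1)$ there is a probability measure $\omega_s$ on $[0,1/(1-s)]$, with an isolated atom of mass $1-p$ at $0$, such that*
$$\int\frac{\omega_s(d\xi)}{z+\xi}=\frac1{z+\Psi_s(z)}\quad(z>0),\qquad\text{where }\Psi_s=\frac{\Phi_s}{1-s\Phi_s}.\tag{17}$$

**Proof.** *Critical points.* By (15), $h_s'(\varphi)=Q(\varphi)/\big((\varepsilon p-\varphi)^2(1-s\varphi)^3\big)$, where
$$Q(\varphi)=\big(\varepsilon^2p-(\varepsilon p-\varphi)^2\big)(1-s\varphi)+2s\varepsilon\varphi(\varepsilon p-\varphi).$$
The polynomial $Q$ is positive on $[0,\varepsilon p]$. Let
$$\varphi_1=\varepsilon(p-\sqrt p)<0,\qquad\varphi_2=\varepsilon(p+\sqrt p)\in(\varepsilon p,1).$$
For $s=0$, these are the two roots of $Q$. For $s>0$, $Q$ is a cubic with positive leading coefficient and is negative at $\varphi_1$ and $\varphi_2$. In both cases $Q$ has roots $\varphi_-\in[\varphi_1,0)$ and $\varphi_+\in(\varepsilon p,\varphi_2]$, and any third root is real and larger than $\varphi_2$. The poles of $h_s$ are real as well. So all critical values of the rational map $h_s$ lie in $\mathbb R\cup\{\infty\}$.

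The function $h_s$ increases from $z_-=h_s(\varphi_-)<0$ to $+\infty$ on $(\varphi_-,\varepsilon p)$. It increases from $-\infty$ to $z_+=h_s(\varphi_+)$ on $(\varepsilon p,\varphi_+)$, and is nonincreasing on $[\varphi_+,\varphi_2]$. Since $h_0(\varphi_2)=-1$,
$$z_+\ge h_s(\varphi_2)=-\frac{1-s\varphi_2^2}{(1-s\varphi_2)^2}\ge-\frac1{1-s}.\tag{18}$$
The last inequality is equivalent to $s(1-\varphi_2)^2\ge0$.

*Continuation.* The pole of $h_s$ at $\varepsilon p$ is simple, so $\Phi_s$ extends holomorphically to a neighbourhood of $\infty$. It continues along $(z_-,\infty)$ and $(-\infty,z_+)$ with real values. The upper half-plane $\mathbb H$ is simply connected and contains no critical value, so $\Phi_s$ also continues to $\mathbb H$ as a branch of $h_s^{-1}$.

On $\mathbb H$ this branch omits $\mathbb R\cup\{\infty\}$, because $h_s$ maps that circle into itself. Since $\Phi_s'>0$ on $(0,\infty)$, it follows that $\Phi_s(\mathbb H)\subset\mathbb H$. Then also $\Psi_s(\mathbb H)\subset\mathbb H$.

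*Representation.* The function $\Gamma(z)=1/(z+\Psi_s(z))$ has negative imaginary part on $\mathbb H$, and $z\Gamma(z)\to1$ as $z\to\infty$. Nevanlinna's representation theorem gives a probability measure $\omega_s$ on $\mathbb R$ with $\Gamma(z)=\int(z+\xi)^{-1}\omega_s(d\xi)$ on $\mathbb H$. By (14),
$$\Gamma=\frac{(1-s\Phi_s)^2(\varepsilon p-\Phi_s)}{\varepsilon\Phi_s}.$$
This is real and analytic on $(-\infty,z_+)$ and on $(z_-,\infty)$, except for a simple pole at $0$ with residue $p\,h_s'(0)=p/c=1-p$. By Stieltjes inversion, $\omega_s$ has mass $1-p$ at $0$ and is otherwise supported in $[-z_-,-z_+]$. Now use (18). ∎

The measure $\omega_0$ is a Marchenko–Pastur law, scaled so that its support ends at $1$.

Let $\kappa=(n+d)/2$, and let $\rho_s$ be the law of the mean of a Dirichlet process with parameter $\kappa\omega_s$. It is a probability measure on $[0,1/(1-s)]$. The identity of Cifarelli and Regazzini (1990), also called the Markov–Krein identity, states that
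$$\int(A+B\xi)^{-\kappa}\rho_s(d\xi)=\exp\Big(-\kappa\int\log(A+B\xi)\,\omega_s(d\xi)\Big),\qquad A>0,\ B\ge0.\tag{19}$$
Take $B=1$ and use the isolated atom of $\omega_s$. For $0<A\le1$ we get
$$\rho_s([0,A])\le(2A)^\kappa\int(A+\xi)^{-\kappa}\rho_s(d\xi)\le CA^{\kappa p}.$$
In particular $\rho_s(\{0\})=0$. Set
$$\lambda=\frac\xi{1+s\xi}\in(0,1],\qquad\text{so that }\lambda\ge(1-s)\xi .$$
The assumption $c>(d-2)/(n+2)$ is equivalent to $\kappa p>d/2-1$. Therefore
$$\int\lambda^{1-d/2}\log(e/\lambda)\,\rho_s(d\xi)<\infty.\tag{20}$$

We use $\rho_s$ to mix the normal priors of Lemma 2. For $v\in\mathbb R$ and $y,a\in\mathbb R^d$, define
$$W(v,y,a)=\int\exp\Big(\kappa v-\frac{e^v}2\big(1+\lambda\|y\|^2\big)\Big)\,\ell_s\Big(\frac{e^{v/2}\big(a-(1-\lambda)y\big)}{\sqrt{1-s\lambda}}\Big)\rho_s(d\xi),$$
$$\overline W(y,a)=\int_{\mathbb R}W(v,y,a)\,dv,\qquad a^*(y)=\big(1-\Phi_0(\|y\|^{-2})\big)y .$$
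Both $W$ and $\overline W$ are finite and continuous in $a$, and $\delta^*(x,S)=\sqrt S\,a^*(x/\sqrt S)$. The next lemma expresses that $\delta^*$ is generalized Bayes under each loss.

**Lemma 4.** *For every $s\in[0,1)$ and $y\ne0$, the point $a^*(y)$ is the unique minimizer of $\overline W(y,\cdot)$, and every minimizing sequence converges to it.*

**Proof.** Put $g=a-y$ and $z=\|y\|^{-2}$.

If $s=0$, then $\overline W$ is proportional to $\int(z+\xi)^{-\kappa-1}\|g+\xi y\|^2\rho_0(d\xi)$. This quadratic is minimized at $g=-\varphi y$, where
$$z+\varphi=\frac{\int(z+\xi)^{-\kappa}\rho_0(d\xi)}{\int(z+\xi)^{-\kappa-1}\rho_0(d\xi)}=\Big(\int\frac{\omega_0(d\xi)}{z+\xi}\Big)^{-1}=z+\Phi_0(z).$$
Here we differentiated (19) in $A$ and used (17).

Let $s>0$. Expanding the squares shows that
$$\lambda\|y\|^2+\frac s{1-s\lambda}\|g+\lambda y\|^2=s\|g\|^2+\xi\|y+sg\|^2 .$$
Integrating over $v$ and using (19), we get
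$$\overline W(y,a)=C(y)-C'e^{-\kappa U(g)},\qquad U(g)=\int\log\big(1+s\|g\|^2+\xi\|y+sg\|^2\big)\,\omega_s(d\xi),$$
with $C'>0$. The function $U$ is smooth and coercive. It is thus enough to show that its only possible critical point is $-\Phi_0(z)y$.

Put $w=y+sg$. At a critical point,
$$\int\frac{g+\xi w}{1+s\|g\|^2+\xi\|w\|^2}\,\omega_s(d\xi)=0 .$$
Here $w\ne0$, since otherwise $g=0$ and $y=0$. Let $\tilde z=(1+s\|g\|^2)/\|w\|^2$. By (17), the equation reads $g=-\Psi_s(\tilde z)w$. Equivalently, $g=-\varphi y$ with $\varphi=\Phi_s(\tilde z)$. The definition of $\tilde z$ now gives
$$h_s(\varphi)=\tilde z=\frac{z+s\varphi^2}{(1-s\varphi)^2}.$$
By (14), $h_0(\varphi)=z$, that is, $\varphi=\Phi_0(z)$. ∎

### 5.3. Admissibility

Write $W^*(y)=\overline W(y,a^*(y))$.

**Lemma 5.** *There is a constant $C$ such that, with $\vartheta(k,y)=\min\{1,\,C(1+\|y\|^2)e^{-k}\}$,*
$$\int_{|v|\ge k}W(v,y,a)\,dv\le\vartheta(k,y)\,\overline W(y,a)\quad\text{for all }k\ge0,\ y,\ a,\tag{21}$$
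$$\int_{\mathbb R^d}\int_0^\infty\vartheta(k,y)\,W^*(y)\,dk\,dy<\infty.\tag{22}$$

**Proof.** For fixed $\lambda$, substitute $V=e^v(1+\lambda\|y\|^2)$. The integrand of $W\,dv$ becomes a multiple of $V^{\kappa-1}e^{-V/2}H(V)\,dV$, where $H$ is concave and nondecreasing with $H(0)=0$. Hence
$$\min(1,V)H(1)\le H(V)\le\max(1,V)H(1).$$
Also $e^{|v|}\le(1+\|y\|^2)(V+1/V)$, and $\kappa\ge2$. It follows that $\int e^{|v|}W\,dv\le C(1+\|y\|^2)\overline W$, which gives (21).

Next, $\int_0^\infty\vartheta(k,y)\,dk\le C\log(e+\|y\|)$. From $\ell_s(u)\le\|u\|^2$ and (16),
$$W^*(y)\le C\int\big(1+\lambda\|y\|^2\big)^{-\kappa-1}\big(\|y\|^{-2}+\lambda^2\|y\|^2\big)\rho_s(d\xi).$$
Substitute $y=y'/\sqrt\lambda$. The integral in (22) is then at most a constant times the integral in (20) times
$$\int\log(e+\|y'\|)\big(1+\|y'\|^2\big)^{-\kappa-1}\big(\|y'\|^{-2}+\|y'\|^2\big)\,dy'.$$
This is finite, because $d\ge3$ and $2\kappa>d$. ∎

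After averaging over the mean, only the parameter $\log\sigma$ remains. We treat it by the argument that Blackwell (1951) and Brown (1966) developed for a one-dimensional location parameter.

**Proposition 4.** *Let $t\ge0$. If the risk of $\delta$ under $\ell_t$ is everywhere at most that of $\delta^*$, then $\delta=\delta^*$ a.e.*

**Proof.** Put $y=x/\sqrt S$, $u=\log S$ and $a(u,y)=\delta(x,S)/\sqrt S$. If $\delta$ is randomized, let $a$ depend also on an independent uniform variable, and include that variable in every integration over $y$ below.

Fix $\eta=\sigma^{-2}=e^\zeta$, and average the two risks over the prior of Lemma 2. The marginal law of $(X,S)$ is proportional to
$$\eta^\kappa e^{-\eta(S+\lambda\|x\|^2)/2}S^{n/2-1}dx\,dS=\exp\Big(\kappa v-\frac{e^v}2\big(1+\lambda\|y\|^2\big)\Big)du\,dy,\qquad v=u+\zeta .$$
Use (4), cancel its first term and the positive factors depending on $\lambda$, and integrate against $\rho_s$. For every $\zeta$ we obtain
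$$\iint W\big(u+\zeta,y,a(u,y)\big)\,du\,dy\le\iint W\big(u+\zeta,y,a^*(y)\big)\,du\,dy=\int W^*(y)\,dy.\tag{23}$$
The right side is finite by (22).

For integers $N\ge1$, let
$$I_N(u,y)=\int_{u-N}^{u+N}\big[W(v,y,a(u,y))-W(v,y,a^*(y))\big]\,dv .$$
Integrating (23) over $|\zeta|\le N$ gives $\iint I_N^+\le\iint I_N^-$. Pointwise,
$$I_N(u,y)\to\Delta(u,y):=\overline W\big(y,a(u,y)\big)-W^*(y)\ge0 .$$
By Fatou's lemma,
$$\iint\Delta\le\liminf_N\iint I_N^-.\tag{24}$$

We claim that
$$I_N^-(u,y)\le\vartheta\big(\big|N-|u|\big|,y\big)\,W^*(y).\tag{25}$$
If $|u|>N$, the interval of integration lies in $\{|v|\ge|u|-N\}$, and we apply (21) to $a^*(y)$. If $|u|\le N$, the interval contains $\{|v|\le N-|u|\}$. By (21), the first term of $I_N$ is then at least $(1-\vartheta)\overline W(y,a(u,y))\ge(1-\vartheta)W^*(y)$, while the second is at most $W^*(y)$. This proves (25). Together with (22) and (24), it shows that $\iint\Delta<\infty$.

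Consequently, for a.e. $(k,y)\in\mathbb R\times\mathbb R^d$, the series $\sum_N\Delta(N+k,y)$ converges. By Lemma 4, $a(N+k,y)\to a^*(y)$. The integral defining $I_N(N+k,y)$ runs over $[k,2N+k]$, so Fatou's lemma gives $\liminf_NI_N(N+k,y)\ge0$. Thus $I_N^-(N+k,y)\to0$.

By (25), for $k>-N$ this sequence is bounded by the integrable function $\vartheta(|k|,y)W^*(y)$. Dominated convergence gives $\iint_{u>0}I_N^-\to0$. The substitution $u=-N-k$ treats $u<0$ in the same way. By (24), $\Delta=0$ a.e., and Lemma 4 gives $a(u,y)=a^*(y)$ a.e. ∎

**Proof of Theorem 3.** Proposition 4 gives admissibility. Proposition 3 and Lemma 2 give minimaxity. By Proposition 4, $X$ does not have the same risk function as $\delta^*$, so $\delta^*$ dominates $X$. ∎

**Remark 2.** The proofs show why the two problems differ. With known variance, a prior enters through an entire function, and a change of loss is incompatible with its complex zeros. With unknown variance, the prior enters through a Stieltjes transform, whose singularities may fill a real interval. For (13), a change of loss only moves that interval. The shrinkage in (13) is moderate, since $\Phi_0<p/(1+\sqrt p)^2<1/4$, and we do not claim that $\delta^*$ dominates the James–Stein estimator.

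## 6. Appendix

**Proof of Theorem 1.** For $t=0$, Brown (1971) proved that every admissible estimator equals $\nabla\log L$ a.e. for some $L\in\mathcal L$. The remaining assertions follow from strict convexity of the loss. Let $t>0$, and let $\phi$ be the standard normal density.

*Compactness.* Let $\mathcal D$ be the set of sub-Markov kernels $\delta(da\mid x)$, where missing mass earns zero gain. It is convex and weak-$*$ compact in the dual of $L^1(\mathbb R^d;C_0(\mathbb R^d))$. Each $G(\theta,\cdot)$ is affine and continuous on it. Placing missing mass at the origin strictly raises all gains. So admissibility in $\mathcal D$ is the same as admissibility among Markov kernels.

Given $\delta$, maximize $\sum_j2^{-j}G(\theta_j,\cdot)$, with $(\theta_j)$ dense, over the compact set of kernels at least as good as $\delta$. The maximizer is admissible. This proves the last assertion.

*Approximating priors.* We follow the idea of Stein (1955). Let $\delta$ be admissible and let $j\ge1$. No $\delta'\in\mathcal D$ satisfies
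$$G(\theta,\delta')-G(\theta,\delta)-2^{-j}\mathbf 1_{\{\theta=0\}}\ge0$$
for all $\theta$. By compactness, none satisfies it on some finite set $E_j\ni0$. Separate the compact convex set of the vectors of left sides from the nonnegative orthant of $\mathbb R^{E_j}$. This gives weights $w_\theta\ge0$ such that
$$\sum_{\theta\in E_j}w_\theta\big[G(\theta,\delta')-G(\theta,\delta)\big]<2^{-j}w_0\qquad\text{for all }\delta'\in\mathcal D .$$
Taking $\delta'=\delta$ shows that $w_0>0$. Normalize so that $w_0=1$, and put
$$L_j(z)=\sum_{\theta\in E_j}w_\theta e^{z\cdot\theta-(1+t)\|\theta\|^2/2},\qquad H_j(x,a)=e^{-t\|a\|^2/2}L_j(x+ta),$$
and $M_j(x)=\sup_aH_j(x,a)\ge1$. The weighted gain of $\delta'$ is $\iint H_j\,\delta'(da\mid x)\phi(x)\,dx$. Its supremum over $\delta'$ is $\int M_j\phi\,dx$. Hence
$$\iint(M_j-H_j)\,\delta(da\mid x)\,\phi(x)\,dx\le2^{-j}.$$
Summing over $j$, we see that $H_j(x,a)/M_j(x)\to1$ for $\delta(da\mid x)\,dx$-almost every pair $(x,a)$. Call these pairs good.

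*Passage to the limit.* Fix a good pair $(x_0,a_0)$ and let $z_0=x_0+ta_0$. For every real $z$,
$$e^{-\|z-x_0\|^2/2t}L_j(z)\le M_j(x_0)\le CL_j(z_0).$$
So the measures with transforms $L_j/L_j(z_0)$ have uniformly bounded exponential moments of every order. Along a subsequence they converge weakly, and their transforms converge pointwise to some $L\in\mathcal L$ with $L(z_0)=1$. This $L$ satisfies (6).

For every good pair $(x,a)$, the point $a$ attains the supremum
$$\psi(x)=\sup_{a'}\big\{K(x+ta')-t\|a'\|^2/2\big\}.$$
In particular, $a=\nabla K(x+ta)$. The function $\psi$ is convex and finite a.e., hence finite everywhere. Where it is differentiable, every maximizer $a$ satisfies $\nabla\psi(x)=\nabla K(x+ta)=a$. Thus $\delta=\nabla\psi$ a.e., and (5) holds.

Finally, suppose that $\delta'$ has the same risk as $\delta$. Then the kernel $(\delta+\delta')/2$ is admissible, hence nonrandomized. This forces $\delta'=\delta$. ∎

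**Proof of Proposition 1.** By Theorem 1, admissibility requires $A$ to be symmetric and nonnegative definite. After a rotation, we may assume that $A=\operatorname{diag}(a_i)$ with $a_i\ge0$.

Let $t=0$. If $a_i=1$ and $b_i\ne0$, removing $b_i$ lowers the risk. Otherwise a translation reduces the problem to $b=0$, where (7) is the criterion of Cohen (1966). Now let $t>0$.

*Necessity.* The gain is the product of the factors
$$(1+ta_i^2)^{-1/2}\exp\Big(-\frac{t\big((a_i-1)\theta_i+b_i\big)^2}{2(1+ta_i^2)}\Big).$$
If $a_i>1$, or if $a_i=1$ and $b_i\ne0$, replacing the $i$th coordinate by $X_i$ raises the gain. If three coordinates equal $X_i$, that block can be improved, because $X$ is inadmissible under reflected normal loss in dimension three (Ghosh *et al.*, 2008; Kubokawa *et al.*, 2015).

*Admissibility of $X$ in dimension $k\le2$.* We use the method of Blyth (1951). For $0<\epsilon\le1/2$, let
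$$\pi(\theta)=(1+\|\theta\|)^{-\epsilon}\exp\big(-\epsilon^{1/\epsilon}\|\theta\|\big).$$
Then $\pi$ is integrable, $\log\pi$ is $2\epsilon$-Lipschitz, and $\pi\to1$ pointwise as $\epsilon\to0$. Since $k\le2$, polar coordinates give $\int\|\nabla\pi\|^2/\pi\le C\epsilon$.

Let $m$ be the convolution of $\pi$ with the $N_k(0,(1-s)I_k)$ density. Then $\|\nabla\log m\|\le2\epsilon$. Putting one derivative on each factor of the convolution gives $\nabla^2\log m\le\nabla^2m/m\le C\epsilon I_k$. For small $\epsilon$, Taylor's formula yields
$$m(x+sg)\,e^{-s\|g\|^2/2}\le m(x)\,e^{s\|\nabla\log m(x)\|^2}\qquad\text{for all }x,g .$$
By (3) and the Cauchy–Schwarz inequality, every estimator $\delta$ satisfies
$$\int\big[G(\theta,\delta)-G(\theta,X)\big]\pi(\theta)\,d\theta\le C\int\frac{\|\nabla m\|^2}m\le C\int\frac{\|\nabla\pi\|^2}\pi\le C\epsilon .$$
If $\delta$ is at least as good as $X$, Fatou's lemma and continuity show that the two gains coincide.

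*Sufficiency.* Assume (7), and write $\delta=(X',\delta'')$, where $X'$ consists of the $k\le2$ coordinates with $a_i=1$. Give the other coordinates of $\theta$ independent priors $N\big(b_i/(1-a_i),\,a_i/(1-a_i)\big)$. Their posterior mean is $\delta''$. The posterior gain of an action $a''$ for this block is a constant times $e^{-B(a''-\delta'')}$, where $B$ is a positive definite quadratic form.

Suppose that $(\tilde\delta',\tilde\delta'')$ is at least as good as $\delta$. Averaging over these priors gives
$$E_{\theta'}\Big[e^{-t\|\tilde\delta'-\theta'\|^2/2}\,e^{-B(\tilde\delta''-\delta'')}\Big]\ge(1+t)^{-k/2}\qquad\text{for all }\theta'.$$
So $\tilde\delta'$, viewed as a randomized estimator based on $X'$, is at least as good as $X'$. By the preceding step and the uniqueness in Theorem 1, $\tilde\delta'=X'$ a.e. The inequality then forces $\tilde\delta''=\delta''$ a.e. ∎
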